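# MINIMAX REGRET OF HIGHER ORDER KERNEL ESTIMATORS OVER ALL DENSITIES

Claude

*Autonomous unpublished manuscript*

Hansen (2005, *Econometric Theory* 21, 1031–1057) calculated the exact mean integrated squared error (MISE) of higher order kernel estimators at normal mixtures, and selected a kernel numerically by minimax regret over a grid of two-component mixtures. We solve this selection problem for large samples over all square integrable densities. The kernels may be higher order Gaussian, smooth polynomial of any order and smoothness, trapezoid, or Dirichlet. The minimax regret equals $\rho-(\kappa+o(1))/\sqrt{\ln n}$, with explicit constants $\rho\approx0.377$ and $\kappa\approx0.188$. Gaussian kernels of order about $8.56\ln n$ attain it. Every rule that attains it uses asymptotically this order, with a smoothness index much larger than the order.

We also show that a fixed steep trapezoid kernel has strictly smaller limiting regret than any rule based on these kernels, and that the 12% regret bound found on the grid does not extend to all two-component mixtures.

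## 1. INTRODUCTION

The best kernel for a density estimate depends on the density being estimated. This paper determines how much must be lost by choosing the kernel from the sample size alone, and which choice loses least.

Exact comparisons of kernels rest on the Fourier expression for mean integrated squared error (MISE) of Watson and Leadbetter (1963). Marron and Wand (1992) evaluated the MISE at normal mixtures for the higher order Gaussian kernels of Wand and Schucany (1990). Hansen (2005, Thms. 7 and 8) did so for the smooth polynomial kernels of Müller (1984), the trapezoid kernel of Politis and Romano (1999), and the Dirichlet kernel. He then proposed to choose among kernels by minimax regret. From a calculation on 1,887 two-component mixtures, he recommended Gaussian kernels whose order increases with the sample size. He left open how the answer depends on the class of densities.

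Glad, Hjort, and Ushakov (2007) compare the Dirichlet kernel with its competitors at particular densities and under tail conditions. Chacón, Montanero, and Nogales (2007) treat densities whose characteristic function has bounded support. In linear regression, spectral truncation has risk within a constant factor of ridge regression (Dhillon, Foster, Kakade, and Ungar, 2013) and of every monotone filter (Kim, Fu, Bartlett, Lee, and Wu, 2026). These last results are the closest to ours in spirit, but they identify neither a minimax procedure nor its regret. We know of no earlier analytic solution of Hansen's problem.

We take the worst case of the exact MISE ratio over every square integrable density, allowing the kernels of Hansen's study both as candidates and as benchmarks. Our main result, Theorem 6, is that the minimax regret, measured as a log ratio, is

$$\rho-\frac{\kappa+o(1)}{\sqrt{\ln n}},\qquad \rho\approx0.377,\quad\kappa\approx0.188.$$

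The minimax order is asymptotic to a constant, about 8.56, times $\ln n$. Gaussian kernels attain both terms of the expansion, whereas polynomial kernels of fixed smoothness do not. This proves the qualitative form of Hansen's recommendation without restricting the density.

Two kinds of density determine the answer. A narrow component of mass about $n^{-1/2}$ penalizes high orders. A characteristic function with bounded support penalizes low orders, by an amount governed by an extremal constant of Garsia, Rodemich, and Rumsey (1969).

Two limitations should be stated. As in Hansen (2005), each kernel is evaluated at its MISE-optimal bandwidth and may depend on the data only through $n$. For data-based choice of order, see Hall and Marron (1988). Also, our expansion is a large-sample result with a slowly vanishing remainder, so it does not give the best order at moderate $n$.

Section 2 sets up the problem. Section 3 describes the characteristic functions of the kernels, and Section 4 gives bounds on ratios of exact MISE. The minimax problem is solved in Section 5. Section 6 returns to two-component mixtures, and Section 7 concludes. All proofs are in the Appendix.

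## 2. NOTATION

Let $f$ be a square integrable density with characteristic function $\tilde f$. Put $p=|\tilde f|^2$ and $P=\int_0^\infty p$. We identify a symmetric kernel $K$ with its characteristic function $k$ on $[0,\infty)$. Using bandwidth $h=1/T$ replaces $k$ by $k_T(t)=k(t/T)$. The estimator based on $n$ independent observations has exact MISE $Q(k_T)/(\pi n)$, where

$$Q(k)=\int_0^\infty\left[k^2(1-p)+np(1-k)^2\right]dt.\tag{1}$$

Write $V(k)=\int_0^\infty k^2$ and $B(k)=n\int_0^\infty p(1-k)^2$, so that $Q\le V+B$. If $|k|\le1$, then $0\le1-k^2\le n^{-1/2}(1+n(1-k)^2)$, and hence

$$V+B-P\le Q\le V+B-P+n^{-1/2}(B+P).\tag{2}$$

For integers $r,s\ge1$, the smooth polynomial kernel $M_{2r,s}$ is the multiple of $x^{-1}C_{2r-1}^{s+1/2}(x)(1-x^2)^s$ on $[-1,1]$ that integrates to one. Here $C_{2r-1}^{s+1/2}$ is a Gegenbauer polynomial, and the kernel has order $2r$ (Hansen, 2005, Thm. 1). The Gaussian kernel $G_{2r}$, also written $M_{2r,\infty}$, has

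$$k(t)=e^{-t^2/2}\sum_{i<r}\frac{(t^2/2)^i}{i!}=\Pr(\chi_{2r}>t).$$

In particular $G_2=\phi$, the standard normal density. The Dirichlet kernel $D$ has $k=1_{[0,1]}$. The trapezoid kernel $\lambda_{1+w}$ has $k=1$ on $[0,1]$, $k=0$ beyond $1+w$, and $k$ linear in between.

Throughout, $\mathcal K$ is any fixed class with

$$\{G_{2r}:r\ge1\}\subset\mathcal K\subset\{M_{2r,s}:r\ge1,\ 1\le s\le\infty\}\cup\{D,\lambda_2\}.$$

The classes behind Hansen's Table 1 and Figure 5 both qualify. With $MISE_n(K,f)=\inf_TQ(k_T)/(\pi n)$, define

$$\operatorname{Regret}_n(K)=\sup_f\ln\frac{MISE_n(K,f)}{\inf_{K'\in\mathcal K}MISE_n(K',f)},\qquad \operatorname{Regret}_n^*=\inf_{K\in\mathcal K}\operatorname{Regret}_n(K).$$

The supremum is over all square integrable densities. The ratio is unchanged by rescaling $f$ or any kernel.

Two observations will be useful. First, replacing $p$ by $p'$ changes $Q(k_T)$ by at most $4n\int|p-p'|$ when $|k|\le1$. Finite normal mixtures are $L^2$-dense among densities, so restricting the supremum to them gives the same regret for every $n$. Second, $\Pr(\chi_{2r}>t\sqrt{2r})\to1_{[0,1]}(t)$ boundedly and in $L^2$. The denominator is therefore at most $MISE_n(D,f)$, whether or not $D\in\mathcal K$.

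Our results involve two basic constants. The first is

$$C_*=\max_{t>0}\ \frac{t}{\sqrt\pi/2+\int_0^t(1-e^{-u^2/2})^2du}.\tag{3}$$

The ratio in (3) increases as long as its reciprocal exceeds $(1-e^{-t^2/2})^2$. It has a unique maximizer $t_0$, at which these two quantities are equal. At $t=1.876$ they are $0.6859\ldots$ and $0.6854\ldots$, so $t_0>1.876$ and $1.457<C_*<1.46$.

The second constant is

$$\theta=\sup\{P:\ f\text{ is a density and }\tilde f=0\text{ outside }[-1,1]\}.\tag{4}$$

Such $\tilde f$ are the autocorrelations of unit vectors in $L^2[-\frac12,\frac12]$ (Boas and Kac, 1945). Thus $2\theta=0.686981\ldots$ is the constant of Garsia et al. (1969); see also Sen and Virág (2013). Our proofs use only $1/3\le\theta\le1/2$.

Finally, let $I(y)=y^{-2}-1+2\ln y$ and

$$\rho=\ln C_*,\qquad\alpha=\frac{C_*}{2t_0},\qquad y_*=\theta+C_*(1-\theta),\qquad\gamma=\frac1{2I(y_*)},\qquad\kappa=\frac{\alpha}{\sqrt\gamma}.$$

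Then $y_*<1.31$. Numerically, $C_*\approx1.458$, $\alpha\approx0.388$, $y_*\approx1.301$, and $\gamma\approx4.28$.

## 3. SHAPE OF THE CHARACTERISTIC FUNCTIONS

The characteristic functions of the polynomial kernels oscillate, and we must control their lobes uniformly in $r$ and $s$. Put $a=s+\frac12$ and $\nu=2r+s-\frac12$. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$.

**THEOREM 1.** *Let $k$ be the characteristic function of $M_{2r,s}$ with $s<\infty$. Then*

$$-k'(t)=\frac{2^a\Gamma(r+a)}{\Gamma(r)}\,t^{-a}J_\nu(t).\tag{5}$$

*For $\nu<t\le u$, with $b(t)=\sqrt{2/\pi}\,\nu^at^{1-a}(t^2-\nu^2)^{-3/4}$,*

$$|k(t)|\le b(t),\qquad\left|\int_t^uk\right|\le\frac{2t\,b(t)}{\sqrt{t^2-\nu^2}}.\tag{6}$$

*The first zero $z$ of $k$ is less than $j_1$, and $-0.3\le k\le0.2$ on $[z,\infty)$. If $k$ exceeds $0.16$ somewhere on $[z,\infty)$, then $a\le\min(0.05\nu,\,1+\nu^{2/3})$ and $k\le0.16$ on $[1.3\nu,\infty)$.*

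We call a kernel *exceptional* if this last case occurs. For Gaussian kernels set $z=j_1=\infty$. In every case $|k|\le1$, and $L=1-k$ restricted to $[0,z]$ is the distribution function of a random variable that we denote by $Z$. If $r$ is fixed and $s\to\infty$, the kernels are eventually not exceptional. Moreover, (5) and the power series of $J_\nu$ give $k(t\sqrt{2\nu})\to\Pr(\chi_{2r}>t)$ locally uniformly.

For $C\ge1.42$ define

$$\bar k(t)=\max\Big\{0.16,\ \sup_{u\ge t}k(u)\Big\},\qquad\Psi(k,C)=\int_0^\infty\left(1-C(1-\bar k)^2\right)^+dt.$$

Because $1.42\times0.84^2>1$, the function $\min\{1,C(1-\bar k)^2\}$ is a distribution function with bounded support, and $\Psi(k,C)$ is its mean. A Dirichlet kernel whose cutoff is drawn from this distribution has average $B$ at most $CB(k)$, and average $V$ equal to $\Psi(k,C)$. The next result says that $\phi$ is the hardest kernel to imitate in this way.

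**THEOREM 2.** *For every $M_{2r,s}$ with $1\le s\le\infty$, we have $\Psi(k,C_*)\le C_*V(k)$, with equality only for $\phi$.*

Let $m(k)$ be the largest $m\le1$ such that

$$m\int_0^u(2k-k^2)\,dt\le V(k)\quad\text{for all }u>0.\tag{7}$$

A good kernel needs $m(k)$ to be small, and it needs $1-k$ to be extremely small at low frequencies. These requirements conflict. The following result measures both through a single number $N$.

**THEOREM 3.** *Take any sequence $M_{2r,s}$ with $r\to\infty$ and $1\le s\le\infty$. Rescale $k$ so that the first maximum of $g(t)=-tk'(t)$ is at $t=1$, and define $S$ by $S(t^2)=tg'(t)/g(t)$. Then $\liminf V(k)\ge1$, and $\bar k$ tends to $1$ on $(0,1)$ and to $0.16$ on $(1,\infty)$. There are numbers $N\ge(1-o(1))r$ such that, uniformly in $x,t\in(0,1]$,*

$$1/m(k)\le1+(\pi N)^{-1/2}+o(r^{-1/2}),\tag{8}$$

$$S(x)\le2N(1-x)+o(r),\tag{9}$$

$$-\ln(1-k(t))\le\int_{t^2}^1\frac{S(x)}{2x}dx+o(r).\tag{10}$$

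## 4. BOUNDS ON RATIOS OF EXACT MISE

The results of this section also hold along subsequences of sample sizes. We begin with the lower bounds, one for each kind of unfavorable density.

**THEOREM 4.** *(a) Uniformly over kernels with $|k|\le1$ and $m(k)\ge1/2$,*

$$\operatorname{Regret}_n(K)\ge\rho-\alpha\sqrt\pi\left(\frac1{m(k)}-1\right)-O(n^{-1/2}).$$

*(b) If $|k_n|\le1$ and $\limsup\operatorname{Regret}_n(K_n)\le\rho$, then $1-\bar k_n(V(k_n)/y)=O(n^{-1/2})$ for every $y>y_*$.*

The upper bound is proved by drawing the bandwidth at random. The optimal bandwidth does at least as well as the average draw.

**THEOREM 5.** *Let $k_n$ be continuous and nonincreasing from $1$ to $0$, and let $X_n$ have distribution function $(1-k_n)^2$. Put $\mu_n=V(k_n)(EX_n^{-4})^{1/4}$. Suppose that $X_n\to1$ in probability, $V(k_n)\to1$, $\mu_n\le1$, $\mu_n\to1$, and*

$$n(1-k_n(1/y))^2\to0\quad\text{for some }y\in(1,y_*).\tag{11}$$

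*Then*

$$\operatorname{Regret}_n(K_n)\le\rho-(\alpha\sqrt\pi+o(1))(1-\mu_n)+O(n^{-1/6}).$$

## 5. MINIMAX REGRET KERNELS

We can now state the main result.

**THEOREM 6.** *(a) As $n\to\infty$,*

$$\operatorname{Regret}_n^*=\rho-\frac{\kappa+o(1)}{\sqrt{\ln n}}.\tag{12}$$

*(b) If $r_n/\ln n\to c\in(\gamma,\infty)$, then $\operatorname{Regret}_n(G_{2r_n})=\rho-(\alpha+o(1))/\sqrt{r_n}$. Some sequence of Gaussian kernels attains (12).*

*(c) If $K_n\in\mathcal K$ attains (12), then $K_n=M_{2r_n,s_n}$ for all large $n$, where $s_n=\infty$ is allowed and*

$$r_n/\ln n\to\gamma,\qquad s_n/r_n\to\infty.$$

For example, take $r_n=\lceil4.3\ln n\rceil$. Beyond a sample size that does not depend on $f$, the MISE of $G_{2r_n}$ is less than $C_*$ times that of every kernel in $\mathcal K$, at every density. No rule with values in $\mathcal K$ has this property with a smaller constant.

The limit $\rho$ can be beaten by leaving $\mathcal K$. A trapezoid kernel has no bias at low frequencies, so it escapes the conflict in Theorem 3. The kernel $\lambda_2$ descends too slowly to benefit, but a steeper one does.

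**THEOREM 7.** *As $w\downarrow0$, both the lower and the upper limit in $n$ of $\operatorname{Regret}_n(\lambda_{1+w})$ equal $\rho-\alpha\sqrt\pi\,w/3+o(w)$. Hence, for every sufficiently small fixed $w>0$,*

$$\limsup_n\operatorname{Regret}_n(\lambda_{1+w})<\lim_n\operatorname{Regret}_n^*.$$

## 6. TWO-COMPONENT MIXTURES

The constant $\rho$ is well above the bound of $0.12$ reported by Hansen (2005). Part of the gap is already present among two-component mixtures. His grid varies the mixing weight in steps of $0.1$, and so misses weights of order $n^{-1/2}$ when $n$ is large.

**THEOREM 8.** *Let $n\ge50$, and let $K$ be $\lambda_2$, $D$, or $G_{2r}$ with $2r\ge14$. There is a two-component normal mixture $f$ with*

$$\ln\frac{MISE_n(K,f)}{MISE_n(\phi,f)}>0.12.$$

The rule in Hansen's Table 1 has $2r\ge14$ whenever $n\ge2{,}900$. At these sample sizes its 12% bound does not extend from the grid to the full two-component class.

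## 7. CONCLUSION

The minimax regret choice of kernel does not require a parametric class of test densities. Over all densities the regret stays bounded, its first two asymptotic terms are explicit, and Gaussian kernels of logarithmically growing order are optimal among the kernels that Hansen considered.

We have not determined the minimax regret at a fixed sample size. Nor have we found the best kernel when the candidates are unrestricted. Theorem 7 shows that this second problem has a strictly smaller limiting value.

## APPENDIX: Proofs

A prime on a random variable denotes an independent copy. If $\xi$ has distribution function $F$, write $\Delta(\xi)=E|\xi-\xi'|=2\int F(1-F)$. Let $W=\chi_{2r}/\sqrt{2r}$. Chernoff's inequality bounds $\Pr(W\le t)$ for $t<1$, and $\Pr(W>t)$ for $t>1$, by $e^{-rI(1/t)}$.

We need two lemmas. The first is a standard criterion for dispersive ordering (Shaked, 1982). The second is proved by the concentration-compactness method of P.-L. Lions.

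**LEMMA A.1.** *Suppose that, for every $c$, the set where the density of $\xi$ exceeds that of $\xi_0+c$ is an interval. Then $\Delta(\xi)\le\Delta(\xi_0)$.*

**Proof.** For each $c$, the distribution function of $\xi$ crosses that of $\xi_0+c$ at most once, and from below. Hence the quantile function of $\xi$ minus that of $\xi_0$ is nonincreasing. Couple the variables through their quantiles. ∎

**LEMMA A.2.** *If $\tau>0$ and densities $f_n$ satisfy $\int_\tau^\infty p_n\to0$, then $\limsup P_n\le\theta\tau$.*

**Proof.** By scaling, take $\tau=1$. Let $g_n$ have Fourier transform $\tilde f_n1_{[-1,1]}$. Then $\|f_n-g_n\|_2\to0$, while $|g_n|$, $|g_n'|$, and $\|g_n\|_2$ are at most one. For $\eta>0$, the set $\{g_n>\eta\}$ is therefore covered by a bounded number of unit intervals.

Any subsequence has a further subsequence along which this set stays within a bounded distance of points $x_{n1},\dots,x_{nq}$ whose mutual distances diverge. We may also assume that $g_n(x_{ni}+\cdot)$ converges to some $u_i$, locally uniformly and weakly in $L^2$. The transform of $u_i$ vanishes outside $[-1,1]$. Since $f_n(x_{ni}+\cdot)\to u_i$ locally in $L^2$, we have $u_i\ge0$ and $\sum_i\int u_i\le1$. By (4),

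$$\int g_n^2=\int f_ng_n\le\eta+\sum_i\int u_i^2+o(1)\le\eta+\frac\theta\pi\sum_i\Big(\int u_i\Big)^2+o(1)\le\eta+\frac\theta\pi+o(1).$$

As $P_n=\pi\int g_n^2+o(1)$ and $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** By Rodrigues' formula, $xM_{2r,s}(x)$ is a multiple of the $(2r-1)$th derivative of $(1-x^2)^{\nu-1/2}$. Poisson's integral then shows that $k'$ is a multiple of $t^{2r-1-\nu}J_\nu=t^{-a}J_\nu$. Since $\int_0^\infty t^{-a}J_\nu\,dt=2^{-a}\Gamma(r)/\Gamma(r+a)$ (Olver et al., 2010, 10.22.43), we obtain (5).

Call the constant in (5) $c$. The digamma function is concave, so its average over $[r,r+a]$ is at most its average over the concentric unit interval. The latter is $\ln(r+(a-1)/2)=\ln(\nu/2)$. Thus $c\le\nu^a$.

Because $\nu$ is a half-integer, $J_\nu=\sqrt{2v/(\pi t)}\cos\vartheta$, where $\vartheta'=1/v$ and

$$v(t)=\sum_{i=0}^{\nu-1/2}\frac{(\frac12)_i}{i!\,t^{2i}}\prod_{l=1}^i\left(\nu^2-(l-\tfrac12)^2\right)$$

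(Olver et al., 2010, Sects. 10.18 and 10.49). Here $(\cdot)_i$ is the rising factorial. So $v$ is completely monotone, and $v\le(1-\nu^2/t^2)^{-1/2}$ for $t>\nu$. We have

$$-k'(t)\,dt=A\cos\vartheta\,d\vartheta,\qquad A=c\sqrt{2/\pi}\,t^{-a-1/2}v^{3/2}\le b(t).$$

We now use a device of Lorch and Szego (1963). If $U$ is completely monotone in $t$ and $\sigma>0$, then

$$-\frac{d}{d\vartheta}(v^\sigma U)=v^\sigma(-\sigma v'U-vU'),$$

and the last factor is again completely monotone in $t$. By induction, $A$ and $v$ are completely monotone functions of $\vartheta$.

Fix $t>\nu$, with phase $\vartheta_0$. By Bernstein's theorem, at phase $\vartheta_0+x$ we have $A=\int e^{-\lambda x}d\mu(\lambda)$ for a positive measure $\mu$ of mass at most $b(t)$. At that phase,

$$k=\operatorname{Re}\int\frac{e^{i\vartheta_0}e^{(i-\lambda)x}}{\lambda-i}\,d\mu(\lambda).\tag{A.1}$$

This gives the first bound in (6). For the second, integrate (A.1) against $v\,dx$. The function $v$ is a mixture of exponentials of total mass $v(t)$, and $|\int_0^Xe^{(i-\lambda)x}dx|\le2$ for all $\lambda,X\ge0$.

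Qu and Wong (1999) proved that $j_i>\nu+|a_i|(\nu/2)^{1/3}$ for $\nu>0$, where $a_i$ is the $i$th zero of the Airy function. In particular, $j_1>\nu+1.85\nu^{1/3}$ and $j_2>\nu(1+d)$ with $d=3.24\nu^{-2/3}$. Substitution gives

$$b(j_1)<0.3,\qquad b(j_2)<0.1965\,(1+d)^{1-a}(1+d/2)^{-3/4}.$$

At $t=j_1$ we have $e^{i\vartheta_0}=i$, so (A.1) gives $k(j_1)=-\int(1+\lambda^2)^{-1}d\mu<0$. Now $k$ decreases on $[0,j_1]$ and increases on $[j_1,j_2]$, and $b$ is decreasing. Hence $z<j_1$ and $-b(j_1)\le k\le b(j_2)$ on $[z,\infty)$.

In the exceptional case, $(1+d)^{a-1}(1+d/2)^{3/4}<1.229$. Since $a\ge3/2$, this forces $d<0.26$, and so $\nu>43$. Using $\ln(1+d)\ge0.88d$, it also forces $a-1<0.073\nu^{2/3}$, and so $a<0.05\nu$. Finally, $b(1.3\nu)<0.93/\sqrt\nu<0.16$. ∎

**Proof of Theorem 2.** Equality for $\phi$ follows from (3). There are three other cases.

*Exceptional kernels.* Apply Bessel's inequality with the Legendre polynomials of degree less than $2r$, and then Wallis's inequality:

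$$\frac{V(k)}\pi=\int K^2\ge\sum_{i<r}(2i+\tfrac12)\left(\frac{(\frac12)_i}{i!}\right)^2=2r^2\left(\frac{(\frac12)_r}{r!}\right)^2\ge\frac{2r^2}{\pi(r+\frac12)}.$$

Thus $V(k)\ge2r-1=\nu-a\ge0.95\nu$, whereas $\Psi(k,C_*)\le1.3\nu$.

*Other kernels with $r\ge2$.* By (5) and the product formula for $J_\nu$, the density of $Z^2$ on $(0,z^2)$ is proportional to $u^{r-1}\prod_i(1-u/j_i^2)$. In the Gaussian case it is proportional to $u^{r-1}e^{-u/2}$. Its ratio to $ue^{-\lambda u}$ is log-concave for every $\lambda$. Lemma A.1 therefore gives

$$\Delta(\ln Z)\le\Delta(\ln\chi_4)=\int_{1/2}^1\frac{(1-x)(1+2x)}x\,dx=\ln2-\tfrac14=:\Delta_0.$$

The integral arises because $\chi_4^2/(\chi_4^2+\chi_4'^2)$ has the beta$(2,2)$ distribution.

For $t<z$, the function $2L(1-L)$, evaluated at $te^{-x}$, is at most $1/2$. Its integral over $x>0$ is at most $\Delta_0$. Hence

$$\frac1t\int_0^t2L(1-L)\le\frac12\int_0^{2\Delta_0}e^{-x}dx=\frac12-\frac{\sqrt e}8<1-\frac1{1.42}.$$

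It follows that $\int_0^tL^2+V(k)\ge\int_0^t[L^2+(1-L)^2]>t/1.42$. Choose $t$ with $1.42L(t)^2=1$. Then

$$\Psi(k,C_*)\le\Psi(k,1.42)=t-1.42\int_0^tL^2<1.42\,V(k).$$

*Polynomial kernels with $r=1$.* These are not exceptional, since $\nu=a+1$. Here $k$ is a multiple of $t^{-a}J_a(t)$, so $k=\prod_i(1-t^2/b_i)$ with all $b_i>0$. On $[0,z)$ put $v=-\ln k$ and write $t^2=H(v)=v\,h(v)^2$. With $q_l=\sum_i(b_i-t^2)^{-l}$ we have $H'=1/q_1$ and $H''=-q_2/q_1^3$. Since $q_2\le q_1^2$ and $q_3\le q_2^{3/2}$,

$$(\ln H')'\ge-1,\qquad(\ln(-H''))'=\frac{2q_3}{q_1q_2}-\frac{3q_2}{q_1^2}\le\max_x(2x-3x^2)=\frac13.$$

Now $h^2=\int_0^1H'(xv)\,dx$ and $-2hh'=-\int_0^1xH''(xv)\,dx$. So $e^vh^2$ is nondecreasing and $-e^{-v/3}hh'$ is nonincreasing. Therefore $\psi=-e^{-v}h'$ is positive and nonincreasing.

Let $v_0=t_0^2/2$ and

$$\omega(v)=\sqrt v\,e^{-v}\left[(1-e^{-v})1(v<v_0)-e^{-v}\right].$$

Integration by parts gives

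$$\Psi(k,C_*)-C_*\int_0^zk^2=2C_*\int_0^\infty\omega h\,dv.\tag{A.2}$$

The same formula holds for $\phi$, where $h$ is constant and the left side vanishes. Thus $\int\omega=0$.

The signs of $\omega$ are $-,+,-$. Hence $\Omega(v)=\int_0^v\omega$ changes sign once, from negative to positive, at some $v_1$. Consequently

$$\int\omega h=\int\Omega e^v\psi\le\psi(v_1)\int\Omega e^v=-\psi(v_1)\int\omega e^v.$$

Since $v_0>1.759$,

$$\int\omega e^v=\tfrac23v_0^{3/2}-\sqrt\pi+\int_{v_0}^\infty\sqrt v\,e^{-v}dv\ge\tfrac23v_0^{3/2}+\sqrt{v_0}\,e^{-v_0}-\sqrt\pi>1.783-\sqrt\pi>0.$$

So (A.2) is negative, which completes the proof. ∎

**Proof of Theorem 3.** For Gaussian kernels, $S(x)=2r(1-x)$. For polynomial kernels, let $t_m$ be the first maximum of $g$ before rescaling. By (5) and the product formula,

$$S(x)=2r-\sum_{l\ge1}c_lx^l,\qquad c_l=2\sum_i(t_m/j_i)^{2l},\qquad\sum_lc_l=2r.\tag{A.3}$$

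Comparing the product with the power series of $J_\nu$ gives

$$c_1=\frac{t_m^2}{2(\nu+1)},\qquad c_2=\frac{c_1^2}{2(\nu+2)}.\tag{A.4}$$

*Concentration.* Up to the first zero of $g$, the function $S$ is decreasing and concave. It lies above $2r(1-x)$ for $x<1$ and below it for $x>1$. So the ratio of $L'$ to the density of $W$ is nondecreasing up to $t=1$ and nonincreasing afterward. Since $L\le1.3$,

$$\Pr(Z\le t)\le1.3\,\frac{\Pr(W\le t)}{\Pr(W\le1)}\quad(t<1),\qquad\Pr(Z>t)\le1.3\,\frac{\Pr(W>t)}{\Pr(W>1)}\quad(t>1).\tag{A.5}$$

This gives $\liminf V(k)\ge1$ and the limits of $\bar k$, except on $(1,\infty)$ for exceptional kernels.

On the same range $g(t)\le g(1)e^{-rI(1/t)}$, and $\int g\,dt/t\ge1$. Hence $g(1)$ is bounded away from zero. Also, $S\le2r$ implies $L(t)\ge g(t)/(2r)$. These two facts prove (10).

*A Riccati equation.* For polynomial kernels in the original scale, $\zeta=tJ_\nu'/J_\nu$ equals $S+a-1$. Bessel's equation gives $-t\zeta'=t^2+\zeta^2-\nu^2$. By (A.3), this quantity is positive and increasing on $(0,j_1)$. Positivity at $t_m$ yields

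$$t_m^2>\nu^2-(a-1)^2\ge2r\nu.\tag{A.6}$$

Exceptional kernels thus have $t_m\ge(1-o(1))\nu$, and (6) supplies the remaining limit of $\bar k$.

Put $\delta=r^{-1/4}$ and $S_1=S(1-\delta)$. Monotonicity of $t^2+\zeta^2$, together with (A.4) and $c_1\le2r$, gives

$$S_1(S_1+2a-2)\le\delta t_m^2\le4\delta r(2r+a).$$

As $2a-2\ge2a/3$, it follows that $S_1=o(r)$. This also holds for Gaussian kernels. Define $N=-S'(1-\delta)/2$. The tangent to $S$ at $1-\delta$ gives (9). Letting $x\to0$ gives $N\ge(1-o(1))r$.

*Proof of (8).* Since $k\le0$ between $z$ and the first zero $j$ of $g$, for every $u$ we have

$$\int_0^u(2k-k^2)-V(k)\le2\int_0^uk(1-k)\le\Delta(Z)+2\sup_{u'\ge j}\int_j^{u'}k.$$

The last term is absent for Gaussian kernels. For polynomial kernels, (6) and the bound on $j_1$ show that it is $O(\nu^{1/3}/t_m)$. By (A.6), this is $o(r^{-1/2})$.

Conditionally on $|Z^2-1|\le\delta$, the log density of $\ln Z$ has second derivative $2xS'(x)\le-4N(1-\delta)$. Lemma A.1, with $\xi_0$ normal, bounds the conditional value of $\Delta(\ln Z)$ by $(\pi N(1-\delta))^{-1/2}$. By (A.5), the complementary event contributes $o(r^{-1/2})$ to $\Delta(Z)$. So $\Delta(Z)\le(\pi N)^{-1/2}+o(r^{-1/2})$, and (8) follows on dividing by $V(k)$. ∎

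**Proof of Theorem 4.** (a) Let $n\ge64$, $m=m(k)$, $w=\sqrt{m/n}$, and $\delta=8/\sqrt n$. Define

$$f(x)=(1-w)\frac{\delta}{\pi(1+\delta^2x^2)}+w\lambda_{1+\delta}(x),\qquad\lambda_{1+\delta}(x)=\frac{\cos x-\cos((1+\delta)x)}{\pi\delta x^2}.$$

We have $|\lambda_{1+\delta}(x)|\le(2/\pi)\min\{1,1/(\delta x^2)\}$, which is at most $4/\delta$ times the Cauchy density in the first term. Since $4w/\delta\le1/2\le1-w$, the function $f$ is a density.

Its characteristic function is $(1-w)e^{-|t|/\delta}$ plus $w$ times a trapezoid. So $np\ge m$ on $[0,1]$, and $P=O(\delta)$. By (2) and (7), for every $T$,

$$Q(k_T)\ge TV(k)+m\int_0^1(1-k_T)^2-P\ge m-O(\delta).$$

For $\phi$ with bandwidth $t_0$, that is, for $l(t)=e^{-t_0^2t^2/2}$, we have $(1-l)^2=O(t^4)$. Hence

$$Q(l)\le\frac{\sqrt\pi}{2t_0}+m\int_0^1(1-l)^2+O(\delta+n\delta^5)=\frac m{C_*}\left[1+\alpha\sqrt\pi\left(\frac1m-1\right)\right]+O(\delta).$$

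Take the logarithm of the ratio.

(b) Fix $y>y_*$. Choose a density as in (4), and $\varepsilon>0$, with $P+C_*(1-P)<y(1-\varepsilon)$. Stretching $\tilde f$ only increases $P$, so we may assume that $\int_{1-\varepsilon}^1p>0$.

The Dirichlet kernel with unit bandwidth has $Q=1-P$. By the hypothesis and (2), there are $T_n$ with

$$T_nV(k_n)+B(k_{n,T_n})\le P+C_*(1-P)+o(1).$$

Eventually $t/T_n\ge V(k_n)/y$ for all $t\ge1-\varepsilon$. Therefore $n\,(1-\bar k_n(V(k_n)/y))^2\int_{1-\varepsilon}^1p=O(1)$. ∎

**Proof of Theorem 5.** Suppose the conclusion fails. Then, along a subsequence and for some $\eta>0$, there are densities $f_n$ and rescaled members $l_n$ of $\mathcal K$ with

$$\ln\frac{\inf_TQ(k_{n,T})}{Q(l_n)}>\rho-(\alpha\sqrt\pi-\eta)(1-\mu_n)+n^{-1/6}.\tag{A.7}$$

By rescaling $f_n$ we may give $l_n$ any scale we like. Passing to a further subsequence, one of the following holds.

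1. Each $l_n$ is $D$, or the orders diverge and $l_n$ is scaled as in Theorem 3.
2. Each $l_n$ is $\lambda_2$.
3. The order is constant, $s$ is constant or diverges, and $l_n$ converges locally uniformly to the characteristic function $l$ of some $M_{2r,s}\ne\phi$.
4. As in case 3, but with limit $\phi$.

Write $B_n=B(l_n)$. For any random $T>0$ independent of $X_n$,

$$E\,V(k_{n,T})=V(k_n)\,ET,\qquad E(1-k_{n,T}(t))^2=\Pr(X_nT\le t).$$

*Cases 1–3.* Here $\bar l_n$ converges to a function $\ell$ at its continuity points. Let $\tau=\sup\{t:\ell(t)=1\}$, which equals $1$, $1$, and $0$ in the three cases. We have $\liminf V(l_n)\ge V_\infty$, where $V_\infty$ is $1$, $4/3$, and $V(l)$, respectively.

We claim that there is $C\in[1.42,C_*)$ such that a variable $Y$ with distribution function $\min\{1,C(1-\ell)^2\}$ satisfies

$$E\max(Y,y\tau)-\theta\tau\le C(V_\infty-\theta\tau).\tag{A.8}$$

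In case 1, $Y=1$, and we take $C=\max\{1.42,(y-\theta)/(1-\theta)\}$. This is less than $C_*$ because $y<y_*$. In case 2 we take $C=1.42$. Then

$$E\max(Y,y)=1+\frac2{3\sqrt C}+\frac{C(y-1)^3}3<1.58,$$

and (A.8) follows from $\theta\le1/2$. In case 3 the claim follows from Theorem 2 and continuity in $C$.

Fix a small $\varepsilon>0$ and put $T=\max(Y,y\tau)+y\varepsilon$. For $t\le\tau+\varepsilon$ we have $t/T\le1/y$, so $n\Pr(X_nT\le t)\to0$ uniformly, by (11). Since $Y$ is bounded, $X_nT\ge Y+\varepsilon$ with probability tending to one. Weak convergence of $\min\{1,C(1-\bar l_n)^2\}$ then gives, uniformly in $t>\tau+\varepsilon$,

$$\Pr(X_nT\le t)\le\Pr(Y\le t-\varepsilon)+o(1)\le C(1-\bar l_n(t))^2+o(1)\le(C+o(1))(1-l_n(t))^2.$$

The last step uses the fact that $1-l_n$ is bounded away from zero on this range.

The same fact gives $\int_{\tau+\varepsilon}^\infty p_n=O(B_n/n)$. We may assume that $B_n$ is bounded or tends to infinity. In either event

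$$P_n\le\theta(\tau+\varepsilon)+o(1+B_n),$$

by Lemma A.2 in the first and by $p_n\le1$ in the second. Now (2) and (A.8) give

$$EQ(k_{n,T})-CQ(l_n)\le ET-CV_\infty+(C-1)P_n+o(1+B_n)\le2\varepsilon+o(1+B_n),$$

$$Q(l_n)\ge V_\infty-\theta(\tau+\varepsilon)+B_n-o(1+B_n).$$

Since $V_\infty>\theta\tau$ and $\varepsilon$ is arbitrary, the left side of (A.7) has upper limit at most $\ln C<\rho$. This is a contradiction.

*Case 4.* The derivative of $\Psi(l_n,C)/C$ with respect to $1/C$ is the point at which $1-\bar l_n=C^{-1/2}$. It tends to $t_0$ as $n\to\infty$ and $C\to C_*$. Also, $\Psi(l_n,C_*)/C_*\le V(l_n)$ by Theorem 2, and $\liminf V(l_n)\ge\sqrt\pi/2$. We can therefore choose $C_n$ with

$$\frac1{C_n}=\frac1{C_*}+\left(\frac{\sqrt\pi}{2t_0}+o(1)\right)(1-\mu_n),\qquad\mu_n\Psi(l_n,C_n)\le C_nV(l_n).$$

Let $Y_n$ have distribution function $F_n=\min\{1,C_n(1-\bar l_n)^2\}$. For the kernel $l_n$, the function $S$ in (A.3) is decreasing and at most $2$. So $\ln Z$ has a log-concave density, and hence a log-concave distribution function whose logarithmic slope is at most $2$. Thus $\ln F_n(e^x)$ is concave in $x$, with slopes in $[0,4]$. For each $t>0$ there is then $\lambda\in[0,4]$ such that $F_n(t/u)\le F_n(t)u^{-\lambda}$ for all $u>0$.

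Put $\sigma_n=(EX_n^{-4})^{1/4}$ and $T=\sigma_nY_n$. By Jensen's inequality,

$$\Pr(X_nT\le t)\le F_n(t)\,E(\sigma_nX_n)^{-\lambda}\le F_n(t)\le C_n(1-l_n(t))^2.$$

Moreover, $V(k_n)ET=\mu_n\Psi(l_n,C_n)\le C_nV(l_n)$. Hence $EQ(k_{n,T})\le C_n(V(l_n)+B_n)$.

With $\delta=n^{-1/5}$, the function $1-l_n$ is at least a constant times $\delta^2$ on $[\delta,\infty)$. So $P_n\le\delta+O(B_n/(n\delta^4))$, and (2) gives $Q(l_n)\ge(1-O(n^{-1/5}))(V(l_n)+B_n)$. The left side of (A.7) is thus at most

$$\ln C_n+O(n^{-1/5})=\rho-(\alpha\sqrt\pi+o(1))(1-\mu_n)+O(n^{-1/5}).$$

This is again a contradiction. ∎

**Proof of Theorem 6.** *Part (b).* Scale $G_{2r}$ so that $k(t)=\Pr(W>t)$. Then

$$X=\max(W,W'),\qquad V(k)=E\min(W,W'),\qquad m(k)=V(k)/EX.$$

The variable $2\sqrt r(W-1)$ is asymptotically standard normal, and $\sqrt r(W^\lambda-1)$ is eventually bounded in $L^2$ for each fixed $\lambda$. The maximum of two independent standard normals has mean $1/\sqrt\pi$. Hence both $m(k)$ and $V(k)(EX^{-4})^{1/4}$ equal $1-(1+o(1))/\sqrt{\pi r}$.

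Since $c>\gamma$, some $y\in(1,y_*)$ has $2cI(y)>1$. Chernoff's inequality then gives (11). Theorems 4(a) and 5 yield the stated expansion. Letting $c$ decrease to $\gamma$ slowly with $n$ gives Gaussian kernels whose regret is the right side of (12).

*Parts (a) and (c).* Let $K_n\in\mathcal K$ satisfy

$$\operatorname{Regret}_n(K_n)\le\rho-\frac{\kappa-o(1)}{\sqrt{\ln n}}.\tag{A.9}$$

By part (b), this includes any sequence within $1/n$ of the infimum.

Theorem 4(a) excludes $K_n=D$ infinitely often, since $m=1$ for that kernel. Theorem 4(b) excludes $\lambda_2$, for which $V=4/3>y_*$. It also excludes a subsequence of bounded order. Indeed, a further subsequence would converge after rescaling to some $M_{2r,s}$, and $1-\bar k_n(V(k_n)/y)$ would stay bounded away from zero. So eventually $K_n=M_{2r,s}$ with $r\to\infty$. We use the scaling and the numbers $N$ of Theorem 3.

Fix $y>y_*$, and apply Theorem 4(b) with a constant between $y_*$ and $y$. Because $\liminf V(k_n)\ge1$ and the side lobes are at most $0.2$, we obtain $1-k_n(1/y)=O(n^{-1/2})$. By (9), (10), and $S\le2r$,

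$$\tfrac12\ln n\le\int_{y^{-2}}^1\frac{S(x)}{2x}dx+o(r)\le\min\{2r\ln y,\ NI(y)\}+o(r).\tag{A.10}$$

It follows that $\ln n=O(r)$. Since $r=O(N)$ and $y>y_*$ is arbitrary, it also follows that $\liminf N/\ln n\ge\gamma$. Theorem 4(a) and (8) now give

$$\operatorname{Regret}_n(K_n)\ge\rho-\frac\alpha{\sqrt N}-o\left(\frac1{\sqrt{\ln n}}\right)\ge\rho-\frac{\kappa+o(1)}{\sqrt{\ln n}}.$$

This proves (a). Comparison with (A.9) shows that $N/\ln n\to\gamma$.

By (A.3), the functions $S/(2N)$ are analytic and uniformly bounded on the unit disk. Let $\Sigma$ be any subsequential limit. By (9), $\Sigma(x)\le1-x$ on $(0,1)$. Dividing the first inequality in (A.10) by $N$, passing to the limit, and letting $y\downarrow y_*$ gives

$$\int_{y_*^{-2}}^1\frac{\Sigma(x)}x\,dx\ge\frac1{2\gamma}=\int_{y_*^{-2}}^1\frac{1-x}x\,dx.$$

So $\Sigma(x)=1-x$ on an interval, and hence on the disk. Comparing Taylor coefficients gives $r/N\to1$, $c_1/(2r)\to1$, and $c_2/r\to0$. The first limit gives $r/\ln n\to\gamma$. For finite $s$, (A.4) gives $c_1/(2(\nu+2))=c_2/c_1\to0$, so that $s/r\to\infty$. ∎

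**Proof of Theorem 7.** For $\lambda_{1+w}$ we have $V=1+w/3$ and $m=(1+w/3)/(1+2w/3)$. Theorem 4(a) gives the lower bound.

For the upper bound, $X=1+w\max(U,U')$ with $U$ uniform on $[0,1]$. Hence $V\cdot(EX^{-4})^{1/4}=1-w/3+O(w^2)$, and (11) holds trivially. If the upper bound failed, there would be $\eta>0$, $w_i\to0$, and $n_i\to\infty$ with $n_i^{-1/6}=o(w_i)$ and

$$\operatorname{Regret}_{n_i}(\lambda_{1+w_i})>\rho-(\alpha\sqrt\pi/3-\eta)w_i.$$

This contradicts Theorem 5. ∎

**Proof of Theorem 8.** We first check that $m(k)\ge0.8$. For $\lambda_2$ it equals $0.8$, and for $D$ it equals $1$. For $G_{2r}$ it equals $(1-q)/(1+q)$, where $q=\Delta(\chi_{2r})/(2E\chi_{2r})$. The classical inequalities $\Delta^2\le\frac43\operatorname{Var}$ and $(E\chi_{2r})^2\ge2r-\frac12$ give $q^2\le1/(3(4r-1))$. So $q\le1/9$ when $r\ge7$, as required.

Choose $w\in(0,1)$ with $nw^2=0.8(1-w^2)$. Let $f_\sigma(x)=w\phi(x)+(1-w)\phi(x/\sigma)/\sigma$. As $\sigma\to\infty$, $p$ tends to $w^2e^{-t^2}$ in $L^1$. By the continuity noted in Section 2, it suffices to prove the strict inequality with this limit inserted in (1).

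The function $e^{-t^2}$ is an average of indicators of intervals $[0,u]$. Hence (7) gives, for every $T$,

$$Q(k_T)\ge(1-w^2)\left[TV(k)+0.8\int_0^\infty e^{-t^2}(1-k_T)^2dt\right]\ge nw^2\frac{\sqrt\pi}2.$$

For $\phi$ with bandwidth $3$, using $1/(nw^2)=1.25+1/n$,

$$Q\le nw^2\frac{\sqrt\pi}2\left[\frac{1.25+1/n}3+1-\frac2{\sqrt{5.5}}+\frac1{\sqrt{10}}\right].$$

When $n\ge50$, the bracket is less than $0.8868$, which is less than $e^{-0.12}$. ∎
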